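# Tractable and Deductively Closed Inconsistency-Tolerant Query Answering beyond AR in DL-Lite

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that an inconsistency-tolerant semantics can be tractable, deductively closed and at least as productive as the standard AR semantics. For every DL-Lite$_R$ ontology, and more generally every rewritable set of constant-free existential rules with star-shaped conflicts, we construct such a semantics with polynomial data complexity. It is invariant under renaming of individuals, and all its conclusions hold together in one repair. We then prove two limits, both for a one-axiom ontology. No semantics with these properties is rewritable into Datalog or into fixed-point logic with counting over the unordered data. Unless P = NP, no tractable consistent semantics extends a cardinality-based or majority-based one.

## 1 Introduction

When the data of a knowledge base contradict its ontology, queries are usually answered with the help of *repairs*, the maximal consistent subsets of the data (Arenas, Bertossi, and Chomicki 1999). Baget et al. (2016a) organize the resulting semantics as 32 pairs of a modifier and an inference strategy. They name three criteria for choosing among them: rationality, complexity and productivity (see also Baget et al. 2016b).

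The known semantics each give up one of these criteria. The reference semantics AR accepts what follows from every repair. It is coNP-hard in data complexity already for DL-Lite (Lembo et al. 2010), and the usual restrictions to preferred repairs remain intractable (Bienvenu, Bourgaux, and Goasdoué 2014). Some tractable semantics, such as IAR, lose AR consequences. Others keep them but are not closed under conjunction, namely the brave and $k$-defeater semantics (Bienvenu and Rosati 2013) and non-objection inference (Benferhat et al. 2016). Majority-based inference is neither tractable nor closed under conjunction. One can also compute a single repair greedily, but then the answers depend on how the individuals are named.

Our main result is that the three criteria can be met together, when rationality means deductive closure, invariance under renaming, and truth of all conclusions in a common repair. It holds for rewritable constant-free existential rules with star-shaped conflicts, a class that contains DL-Lite$_R$. To our knowledge, no such semantics was known even for DL-Lite$_{core}$.

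The semantics accepts the queries that no logarithmic number of assertions can defeat, together with their logical consequences. Defeaters are due to Bienvenu and Rosati, who bound their size by a constant. We show that at logarithmic size they can still be found in polynomial time, and that the undefeated queries then hold together in a repair. The second fact rests on a new random process for building repairs.

We also show that the result cannot be improved in two directions. For a one-axiom ontology, polynomial time cannot be replaced by query rewriting over the unordered data. Unless P = NP, exactly six of the 32 semantics have a tractable consistent extension for all DL-Lite$_R$ ontologies.

## 2 Preliminaries

We fix a finite set of predicates. An *assertion* is a ground atom, and an *ABox* $\mathcal A$ is a finite set of assertions. Throughout, $n=|\mathcal A|+2$ and logarithms are binary. A *query* is a Boolean conjunctive query, possibly with constants, identified with its nonempty set of atoms. Variables in a set of atoms are read existentially.

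A *TBox* $\mathcal T=\mathcal T_p\cup\mathcal T_n$ consists of finitely many existential rules $B\to\exists\mathbf z\,H$ and negative constraints $B\to\bot$, without constants or equality. A set $I$ of atoms is *consistent* if $\mathcal T\cup I$ is satisfiable, and *entails* $q$ if $\mathcal T\cup I\models q$. For consistent $I$, this is equivalent to $\mathcal T_p\cup I\models q$.

We use two assumptions on TBoxes.

- $\mathcal T$ is *rewritable* if every query $q$ has a finite set $\mathit{rew}(q)$ of queries such that, for every finite set $I$ of atoms, $\mathcal T_p\cup I\models q$ iff some member of $\mathit{rew}(q)$ maps homomorphically to $I$. That is, $\mathcal T_p$ is a finite unification set (Baget et al. 2011).
- A *star* is a constant-free query in which each variable occurs in all atoms or in exactly one. $\mathcal T$ has *star-shaped conflicts* if there is a finite set $\Gamma$ of stars such that an ABox is inconsistent iff some member of $\Gamma$ maps to it.

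Every constant-free query with at most two atoms is a star. So the second assumption holds whenever minimal inconsistent ABoxes have at most two assertions. Both assumptions hold for DL-Lite$_R$, and for linear rules of any arity whose negative constraints have at most two atoms.

We recall the framework of Baget et al. (2016a). Three operations act on sets of ABoxes:

- $\mathsf R$ replaces each ABox by its repairs.
- $\mathsf C$ replaces each ABox $\mathcal B$ by the set $\mathit{Cl}(\mathcal B)$ of assertions that follow from $\mathcal T_p\cup\mathcal B$.
- $\mathsf M$ keeps the largest ABoxes.

Composed from right to left and applied to $\{\mathcal A\}$, they give the eight *modifiers* $\mathsf R$, $\mathsf{CR}$, $\mathsf{RC}$, $\mathsf{MR}$, $\mathsf{CMR}$, $\mathsf{MCMR}$, $\mathsf{MCR}$ and $\mathsf{MRC}$. The *strategies* $\cap$, $\forall$, $\mathit{maj}$ and $\exists$ accept a query if it is entailed, respectively, by the intersection of the resulting ABoxes, by all of them, by more than half, or by at least one. AR, IAR and brave semantics are $\langle\mathsf R,\forall\rangle$, $\langle\mathsf R,\cap\rangle$ and $\langle\mathsf R,\exists\rangle$.

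More generally, a *semantics* for $\mathcal T$ is any function $\sigma$ that assigns a set $\sigma(\mathcal A)$ of queries to each ABox. We write $\sigma\sqsubseteq\sigma'$, and say that $\sigma'$ *extends* $\sigma$, if $\sigma(\mathcal A)\subseteq\sigma'(\mathcal A)$ for all $\mathcal A$. A semantics is *tractable* if, for each fixed $q$, whether $q\in\sigma(\mathcal A)$ is decidable in time polynomial in $n$.

## 3 A Tractable Semantics between Universal and Existential Inference

We first state the requirements, then give two results on defeaters, and finally combine them. Complete proofs are in the appendix.

### 3.1 Admissible Semantics

**Definition 1.** A semantics $\sigma$ is

- *generic* if it commutes with all permutations of the constants;
- *closed* if $\mathcal T\cup\sigma(\mathcal A)\models q$ implies $q\in\sigma(\mathcal A)$;
- *consistent* if $\mathcal T\cup\sigma(\mathcal A)$ is always satisfiable;
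- *admissible* if it is generic, closed, and $\langle\mathsf R,\forall\rangle\sqsubseteq\sigma\sqsubseteq\langle\mathsf R,\exists\rangle$.

**Fact 1.** If $\sigma$ is admissible, then some repair of $\mathcal A$ entails all of $\sigma(\mathcal A)$. In particular, $\sigma$ is consistent.

Indeed, if each repair failed to entail some conclusion, the conjunction of these conclusions would be a conclusion entailed by no repair.

**Example 1.** The semantics $\langle\mathsf R,\forall\rangle$ and $\langle\mathsf{MR},\forall\rangle$ are admissible. Now let $\mathcal T=\{A\sqsubseteq\neg B\}$ and $\mathcal A_t=\{A(c_i),B(c_i)\mid 1\le i\le t\}$. For $t=2$, both $\exists x\,A(x)$ and $\exists y\,B(y)$ hold in three of the four repairs, but their conjunction holds in only two. Hence $\langle\mathsf R,\mathit{maj}\rangle$ is not closed.

A single repair can be made generic by labelling the ABox canonically, repairing it greedily, and applying $\forall$ to the automorphic images of the result. With Babai's (2019) canonical forms this takes quasipolynomial time. On an ABox without symmetries, it also settles every conflict arbitrarily. We exclude such behaviour by strengthening Fact 1.

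**Definition 2.** A semantics $\sigma$ is *impartial* if every consistent $D\subseteq\mathcal A$ with $|D|\le\log n$ is contained in a repair that entails all of $\sigma(\mathcal A)$.

An impartial semantics therefore concludes neither of two assertions that form a minimal conflict.

### 3.2 Defeaters and Random Repairs

A *support* of $q$ is a minimal consistent subset of $\mathcal A$ that entails $q$. A *defeater* of $q$ is a consistent $D\subseteq\mathcal A$ such that $D\cup S$ is inconsistent for every support $S$ (Bienvenu and Rosati 2013). Equivalently, no repair containing $D$ entails $q$.

Let $\delta(q)$ be the least size of a defeater, or $\infty$ if there is none. The AR consequences are the queries with $\delta(q)=\infty$. The *$k$-defeater semantics* accepts those with $\delta(q)>k$. If $p\models p'$, then $\delta(p)\le\delta(p')$.

The central result says that a single distribution on repairs makes every query that is hard to defeat very likely.

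**Theorem 1** (Random repairs). *Let $\mathcal T$ have star-shaped conflicts. There are constants $c_1,c_2,\ldots>0$, depending only on $\mathcal T$, with the following property. For every ABox $\mathcal A$ and every consistent $D\subseteq\mathcal A$, there is a random repair $\mathcal R\supseteq D$ such that*
$$\Pr[\mathcal R\text{ does not entail }q]\ \le\ 2^{-c_w(\delta(q)-|D|)}$$
*for every $w\ge1$ and every query $q$ whose supports have at most $w$ assertions.*

**Example 2.** The uniform distribution, which underlies majority-based inference, does not have this property. Let
$$\mathcal T_0=\{\exists P\sqsubseteq\neg\exists P^-\},$$
that is, $P(x,y)\wedge P(y,z)\to\bot$. Let $\mathcal A$ consist of $P(a',a)$ and of $P(a,b_i),P(b_i,b_i')$ for $1\le i\le t$. The query $P(a',a)$ has $\delta=1$, but it holds in only one of the $2^t$ repairs.

*Proof of Theorem 1 (sketch).* We grow $D$ by random steps. The step distribution is derived from a stationary distribution of a Markov chain on the possible steps. It ensures that any small goal that may be destroyed by the next step has a comparable chance of being advanced. A supermartingale then shows that $m$ disjoint goals are all destroyed with probability $2^{-\Omega(m)}$. When a query has few disjoint goals, we branch on a small set that meets all of them and use induction. □

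The second result improves the obvious $n^{O(k)}$ algorithm for the $k$-defeater semantics.

**Proposition 1.** *Fix a rewritable TBox with star-shaped conflicts and an integer $m$. Given $\mathcal A$, $k$ and a query $q$ with at most $m$ atoms, one can decide whether $\delta(q)\le k$ in time $2^{O(k)}n^{O(1)}$.*

### 3.3 Robust Semantics = Robust Queries + Standard Inference

**Definition 3.** Let $1\le K_1\le K_2\le\cdots$ be integers. A query $p$ with $m$ atoms is *robust* in $\mathcal A$ if $\delta(p)>K_m\log n$. The *robust semantics* $\sigma_{rob}$ accepts the queries that follow from $\mathcal T$ and the robust queries.

Let $I_m(\mathcal A)$ be the union of the robust queries with at most $m$ atoms, taken once up to variable renaming and with their variables made disjoint. It plays the role of a modifier whose output is a single ABox with unknown individuals.

**Theorem 2** (Main theorem). *Let $\mathcal T$ be rewritable with star-shaped conflicts, for instance any DL-Lite$_R$ TBox. For suitable $K_1,K_2,\ldots$, independent of the ABox, $\sigma_{rob}$ is admissible, impartial and tractable. More precisely:*

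1. *For each fixed $m$, the set $I_m(\mathcal A)$ is consistent and computable in polynomial time.*
2. *If the members of $\mathit{rew}(q)$ have at most $m$ atoms, then $q\in\sigma_{rob}(\mathcal A)$ iff $I_m(\mathcal A)$ entails $q$.*

**Example 3.** In the ABox $\mathcal A_t$ of Example 1, we have $\delta(\exists x\,A(x))=\delta(\exists y\,B(y))=t$. For large $t$, the robust semantics accepts both queries and their conjunction, while AR accepts none of them. No assertion $A(c_i)$ or $B(c_i)$ is accepted.

## 4 Limits w.r.t. Rewritability and Productivity

IAR, brave and $k$-defeater semantics owe their tractability in DL-Lite to query rewriting. This method cannot yield an admissible semantics in general.

Let $C^\omega_{\infty\omega}$ be infinitary logic with counting and finitely many variables. It subsumes first-order logic, stratified Datalog and fixed-point logic with counting. Its formulas are evaluated on the ABox, viewed as a finite structure without a built-in order.

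**Theorem 3** (No rewriting). *Consider $\mathcal T_0$ over a vocabulary with four further binary predicates. There is a conjunctive query $q(z)$ with the following property. For no admissible semantics $\sigma$ is there a formula $\varphi(z)$ of $C^\omega_{\infty\omega}$ such that, for all $\mathcal A$ and all constants $c$ of $\mathcal A$,*
$$q(c)\in\sigma(\mathcal A)\iff\mathcal A\models\varphi(c).$$

The same construction shows that the threshold in Definition 3 has the right order of magnitude.

**Proposition 2.** *For $\mathcal T_0$ and this query, there are arbitrarily large ABoxes in which no repair entails all the queries $q(c)$ with $\delta(q(c))>\log n$. In particular, the $k$-defeater semantics is not closed for any fixed $k$.*

Finally, we determine which semantics of the framework can be made tractable by accepting more queries, without losing consistency.

**Theorem 4** (Tractable extensions).

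1. *Let $\mathcal T$ be rewritable with star-shaped conflicts. Each of the six semantics $\langle\circ,s\rangle$ with $\circ\in\{\mathsf R,\mathsf{CR},\mathsf{RC}\}$ and $s\in\{\cap,\forall\}$ has a tractable extension that is generic, closed and consistent.*
2. *For $\mathcal T_0$, none of the other 26 semantics has a tractable consistent extension, unless P = NP.*

## 5 Conclusion

For DL-Lite$_R$, and for rewritable rules with star-shaped conflicts, one can keep every AR consequence, remain deductively closed and generic, and answer queries in polynomial time. The intractability of AR thus comes from having to reject queries whose defeaters are all large.

The result concerns data complexity. Our constants $K_m$, and hence the degrees of the polynomials, are far too large for direct use. Two questions remain open. The first is whether a tractable admissible semantics exists in the presence of keys, functional roles or arbitrary negative constraints. The second is whether one can be obtained as universal inference over a generic selection of repairs. We have not shown that $\sigma_{rob}$ has this form.

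## Appendix

### Section 3: A Tractable Semantics between Universal and Existential Inference

The shape of the conflicts is used only through the following lemma.

**Lemma 1.** *Let $\mathcal T$ have star-shaped conflicts. There are an integer $r\ge1$, a set of tokens partitioned into sites of at most $r$ tokens each, and a set $\mathit{tok}(f)$ of at most $r$ tokens for each assertion $f$, with the following property. An ABox $X$ is consistent iff $\mathit{tok}(X)=\bigcup_{f\in X}\mathit{tok}(f)$ contains no whole site.*

*Proof.* Let $g\in\Gamma$ have atoms $\alpha_1,\ldots,\alpha_m$, and let $\theta$ map the variables common to all these atoms to constants. The pair $(g,\theta)$ gives the site $\{(g,\theta,i)\mid 1\le i\le m\}$. Put $(g,\theta,i)$ in $\mathit{tok}(f)$ if $\theta$ extends to a substitution sending $\alpha_i$ to $f$. Given $g$, $i$ and $f$, there is at most one such $\theta$.

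Each remaining variable belongs to a single atom. So $g$ maps to $X$ by an extension of $\theta$ iff the site of $(g,\theta)$ is contained in $\mathit{tok}(X)$. Take $r\ge1$ at least the total number of atoms in $\Gamma$. □

A *pattern* is a finite set $\pi$ of tokens. We write $[\pi]$ for the union of the sites that meet $\pi$. A set $X$ of assertions *refutes* $\pi$ if $\mathit{tok}(X)\cup\pi$ contains a site.

#### Proof of Theorem 1

A *state* is a consistent set $X\subseteq\mathcal A$. A *move* at $X$ is a nonempty $M\subseteq\mathcal A\setminus X$ such that $X\cup M$ is consistent. The states without moves are the repairs.

A pattern $\pi$ is *$w$-available* at $X$ if $\pi\subseteq\mathit{tok}(X\cup M)$, where $M$ is empty or a move of size at most $w$. In that case $X$ does not refute $\pi$, every subset of $\pi$ is $w$-available, and $|\pi\setminus\mathit{tok}(X)|\le\ell$, where $\ell=rw$.

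Let $\pi$ be $w$-available at $X$. A move $M$ *kills* $\pi$ if $X\cup M$ refutes $\pi$. It *helps* $\pi$ if it does not kill $\pi$ and $\mathit{tok}(M)$ meets $\pi\setminus\mathit{tok}(X)$.

**Lemma 2** (Balanced moves). *There are constants $\gamma_w>0$, depending only on $r$ and $w$, with the following property. At every state $X$ that is not a repair, there is a probability distribution $\lambda$ on the moves such that, for all $w$ and all $w$-available $\pi$,*
$$\sum_{M\text{ helps }\pi,\ |M|\le w}\lambda(M)\ \ge\ \gamma_w\sum_{M\text{ kills }\pi}2^{r|M|}\lambda(M).$$

*Proof.* For each $w$ and each nonempty $w$-available pattern $\tau$ disjoint from $\mathit{tok}(X)$, fix a move $\rho_w(\tau)$ of size at most $w$ whose tokens include $\tau$.

Define a Markov chain on the finite set of moves. From $M$, choose $w\ge1$ with probability $2^{-w}$ and choose $\tau\subseteq[\mathit{tok}(M)]$ uniformly. Go to $\rho_w(\tau)$ if it is defined, and otherwise stay at $M$. Let $Q$ be the transition matrix and $\nu$ a stationary distribution. With $Z$ a normalizing constant, set
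$$\lambda(M)=2^{-(r^2+r)|M|}\,\nu(M)/Z .$$

Let $\pi$ be $w$-available, put $\pi^\circ=\pi\setminus\mathit{tok}(X)$, and let $M_0$ kill $\pi$. As long as $M_i$ kills $\pi$, set
$$\tau_{i+1}=\pi^\circ\cap[\mathit{tok}(M_i)],\qquad M_{i+1}=\rho_w(\tau_{i+1}).$$
To see that this is defined, take a site contained in $\mathit{tok}(X\cup M_i)\cup\pi$. It meets $\mathit{tok}(M_i)$, since $X$ does not refute $\pi$. It contains a token of $\pi^\circ\setminus\mathit{tok}(M_i)$, since $X\cup M_i$ is consistent. So $\tau_{i+1}$ is a nonempty subset of $\pi^\circ$, and it is not contained in $\mathit{tok}(M_i)$.

For $i\ge1$ it follows that $\tau_i\subseteq\pi^\circ\cap\mathit{tok}(M_i)\subsetneq\tau_{i+1}$. The sequence therefore stops at some $M_i$ with $1\le i\le\ell$. This move belongs to the set $\mathcal H$ of moves of size at most $w$ that help $\pi$.

Since $|[\mathit{tok}(M)]|\le r^2|M|$, the chain takes the first step of this sequence with probability at least $2^{-w-r^2|M_0|}$. It takes each later step with probability at least $2^{-w-r^2w}$. With $\kappa=2^{-\ell w(1+r^2)}$, stationarity gives
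$$\ell\,\nu(\mathcal H)=\sum_{i=1}^{\ell}\sum_M\nu(M)\,Q^i(M,\mathcal H)\ \ge\ \kappa\sum_{M\text{ kills }\pi}2^{-r^2|M|}\nu(M).$$
Substituting the definition of $\lambda$ proves the lemma with $\gamma_w=2^{-(r^2+r)w}\kappa/\ell$. □

**The process.** Start from $X_0=D$. While $X_t$ is not a repair, draw a move $M$ as in Lemma 2 and put $X_{t+1}=X_t\cup M$. After at most $|\mathcal A|$ steps we reach a repair $\mathcal R$.

The process does not depend on $w$, which we now fix. A pattern is *lost* in a run if $\mathcal R$ refutes it, and it is $w$-available at every state of the run that does not refute it.

**Lemma 3** (Disjoint patterns). *There is $b>0$, depending only on $r$ and $w$, with the following property. If $D$ refutes none of $\pi_1,\ldots,\pi_m$ and the sets $[\pi_j]$ are pairwise disjoint, then all $\pi_j$ are lost with probability at most $2^{-bm}$.*

*Proof.* Let $\eta=\min(1/2,\gamma_w/(2\ell))$. Set $\Phi_t=0$ if, at some time up to $t$, some $\pi_j$ was neither refuted nor $w$-available. Otherwise set
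$$\Phi_t=\prod_{j:\ X_t\text{ does not refute }\pi_j}(1-\eta^{n_j}),\qquad n_j=|\pi_j\setminus\mathit{tok}(X_t)|\le\ell .$$
Then $\Phi_0\le(1-\eta^\ell)^m$, and the final value is $1$ if all $\pi_j$ are lost. It suffices to show that $\Phi$ is a supermartingale, and to take $b=-\log(1-\eta^\ell)$.

A pattern with $n_j=0$ is never refuted later, so $\Phi$ stays at $0$ once it is $0$. Suppose $\Phi_t>0$. Every unrefuted $\pi_j$ is then $w$-available and has $n_j\ge1$. A move $M$ can kill or help $\pi_j$ only if $\mathit{tok}(M)$ meets $[\pi_j]$, so it affects at most $r|M|$ patterns.

We have $\Phi_{t+1}/\Phi_t\le u(M)\,v(M)$, where $u(M)\ge1$ collects the changes due to killed patterns and $v(M)\le1$ those due to helped patterns. For $0\le x\le1/2$ we have $(1-x)^{-1}\le1+2x\le2$. Telescoping the product gives
$$u(M)=\prod_{j\text{ killed}}(1-\eta^{n_j})^{-1}\ \le\ 1+2^{r|M|}\sum_{j\text{ killed}}\eta^{n_j}.$$
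A helped pattern contributes a factor at most $(1-\eta^{n_j-1})/(1-\eta^{n_j})\le1-\eta^{n_j-1}/2$. If $|M|\le w$, there are at most $\ell$ such factors. Keeping only the smallest gives
$$v(M)\ \le\ 1-\frac1{2\ell\eta}\sum_{j\text{ helped}}\eta^{n_j}.$$
Since $uv\le(u-1)+v$, the conditional expectation of $\Phi_{t+1}/\Phi_t$ is at most
$$1+\sum_{j\text{ unrefuted}}\eta^{n_j}\Bigl(\sum_{M\text{ kills }\pi_j}2^{r|M|}\lambda(M)-\frac1{2\ell\eta}\sum_{M\text{ helps }\pi_j,\ |M|\le w}\lambda(M)\Bigr).$$
Each bracket is at most $0$, by Lemma 2 and the choice of $\eta$. □

A set $H$ of sites *explains* a family $\Pi$ of patterns if, for every $\pi\in\Pi$, some site of $H$ is contained in $\mathit{tok}(\mathcal R)\cup\pi$. Let $E(\Pi,k)$ be the event that all members of $\Pi$ are lost and no set of at most $k$ sites explains $\Pi$.

The next lemma is an analogue of the fact that a bounded-width CNF with many models has a short implicant (Hirsch 1998). The induction, on either many disjoint members or a small hitting set, follows Trevisan (2004). Lemma 3 replaces the independence of the variables in those arguments.

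**Lemma 4.** *For each $j\ge0$ there is $a_j\in(0,1]$, depending only on $r$, $w$ and $j$, with the following property. Let $\Pi$ be a finite family of patterns, each meeting at most $j$ sites and none refuted by $D$. Then $\Pr[E(\Pi,k)]\le2^{-a_jk}$ for all real $k\ge0$.*

*Proof.* The event is impossible if $\Pi$ is empty or contains the empty pattern. This settles $j=0$, with $a_0=1$. Assume that $j\ge1$ and that neither case applies.

Choose a maximal subfamily $\pi_1,\ldots,\pi_m$ with pairwise disjoint sets $[\pi_i]$. Let $H$ be the set of sites that they meet, and let $U$ be the union of these sites. By maximality, every member of $\Pi$ meets $U$. Put $\varepsilon=a_{j-1}/(4rj)$. If $m\ge\varepsilon k$, Lemma 3 bounds the probability by $2^{-b\varepsilon k}$.

Otherwise $|H|\le k/4$ and $|U|\le a_{j-1}k/4$. For $\beta\subseteq U$, let
$$\Pi_\beta=\{\pi\setminus U\mid\pi\in\Pi,\ \pi\cup\beta\text{ contains no site of }H\}.$$
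Its members meet at most $j-1$ sites and are not refuted by $D$.

Suppose that $E(\Pi,k)$ occurs, and let $\beta=\mathit{tok}(\mathcal R)\cap U$. Consider $\pi\in\Pi$ such that $\pi\cup\beta$ contains no site of $H$. At all times $\mathit{tok}(X_t)\cap U\subseteq\beta$, so $X_t$ refutes $\pi$ iff it refutes $\pi\setminus U$. Since availability passes to subsets, $\pi\setminus U$ is lost. Moreover, if $H'$ explains $\Pi_\beta$, then $H\cup H'$ explains $\Pi$. Hence $E(\Pi_\beta,3k/4)$ occurs.

A union bound over all $\beta\subseteq U$ gives
$$\Pr[E(\Pi,k)]\le2^{a_{j-1}k/4}\cdot2^{-3a_{j-1}k/4}=2^{-a_{j-1}k/2}.$$
Take $a_j=\min(b\varepsilon,a_{j-1}/2)$. □

We can now prove the theorem. Let the supports of $q$ have size at most $w$, and put
$$\Pi=\{\mathit{tok}(S)\mid S\text{ is a support of }q\text{ and }S\cup D\text{ is consistent}\}.$$
Each member meets at most $\ell$ sites and is not refuted by $D$. If a state $X$ does not refute $\mathit{tok}(S)$, then $S\setminus X$ witnesses that $\mathit{tok}(S)$ is $w$-available. If $\mathcal R$ does not entail $q$, then by maximality it is inconsistent with every support. In that case all members of $\Pi$ are lost.

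Suppose that $H$ explains $\Pi$. For each token of $\mathit{tok}(\mathcal R)$ lying in a site of $H$, add to $D$ one assertion of $\mathcal R$ that carries it. The result is a defeater of $q$ of size at most $|D|+r|H|$.

Thus, whenever $k\ge0$ and $|D|+rk<\delta(q)$, the failure of $q$ implies $E(\Pi,k)$. Lemma 4 gives the theorem with $c_w=a_\ell/r$, on letting $k$ tend to $(\delta(q)-|D|)/r$. If $\delta(q)\le|D|$, the bound is trivial. □

#### Proof of Proposition 1

Up to renaming of variables and constants, there are finitely many queries with at most $m$ atoms. Since $\mathcal T$ has no constants, their rewritings have a common size bound $w=w(m)$. All supports of $q$ have size at most $w$, and they can be listed in polynomial time.

*Step 1: finding the tokens of a defeater.* Build a search tree whose nodes are sets $U$ of tokens, starting from $\emptyset$. Discard a node if $|U|>rk$. If $U\cup\mathit{tok}(S)$ contains a site for every support $S$, call $U$ a *target*. Otherwise choose a support $S$ for which this fails. For each of the at most $rw$ sites $s$ that meet $\mathit{tok}(S)$, create the child $U\cup(s\setminus\mathit{tok}(S))$. Each child is strictly larger than its parent, so the tree has $2^{O(k)}$ nodes.

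A consistent $D$ with $|D|\le k$ is a defeater iff $\mathit{tok}(D)$ contains a target. Sufficiency is immediate. For necessity, let $U\subseteq\mathit{tok}(D)$ be a node that is not a target, with chosen support $S$. Some site lies in $\mathit{tok}(D)\cup\mathit{tok}(S)$, and it meets $\mathit{tok}(S)$ because $D$ is consistent. The corresponding child is again contained in $\mathit{tok}(D)$, so it is not discarded.

*Step 2: covering a target consistently.* We use the following result of Naor, Schulman, and Srinivasan (1995). Given an $N$-element set and an integer $t$, one can construct in time $2^{O(t)}N^{O(1)}$ a family of subsets whose intersections with any set $W$ of at most $t$ elements include all subsets of $W$.

Apply it to $[\mathit{tok}(\mathcal A)]$ with $t=r^2k$. For each member $Y$ of the family, delete from $Y$ every site that it wholly contains. Let $\mathcal A_Y$ be the set of assertions of $\mathcal A$ all of whose tokens remain. By Lemma 1, $\mathcal A_Y$ is consistent. If $D\subseteq\mathcal A$ is consistent and $|D|\le k$, then some $Y$ satisfies $Y\cap[\mathit{tok}(D)]=\mathit{tok}(D)$, and so $D\subseteq\mathcal A_Y$.

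It remains to test, for each target $U$ and each $Y$, whether at most $k$ assertions of $\mathcal A_Y$ cover $U$. Dynamic programming over the subsets of $U$ does this in time $2^{rk}n^{O(1)}$. □

#### Proof of Theorem 2

*Choice of the constants.* A query that mentions a constant outside $\mathcal A$ has no support, so it is not robust. Up to variable renaming, there are at most $n^{e_m}$ queries with $m$ atoms over the constants of $\mathcal A$, where $e_m$ depends only on $m$ and the vocabulary. With $w(m)$ as above, choose a nondecreasing sequence of integers $K_m$ such that
$$c_{w(m)}(K_m-1)\ \ge\ e_m+m+1 .$$

*Impartiality.* Let $D\subseteq\mathcal A$ be consistent with $|D|\le\log n$, and let $\mathcal R$ be given by Theorem 1. A robust query with $m$ atoms fails in $\mathcal R$ with probability at most $n^{-e_m-m-1}$. The probability that some robust query fails is therefore at most
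$$\sum_{m\ge1}n^{-m-1}\le\tfrac12 .$$
So some repair containing $D$ entails all robust queries, and hence all of $\sigma_{rob}(\mathcal A)$.

*Admissibility.* Taking $D=\emptyset$ shows that $\sigma_{rob}\sqsubseteq\langle\mathsf R,\exists\rangle$ and that every $I_m(\mathcal A)$ is consistent. AR consequences have $\delta=\infty$, so they are robust. The semantics is closed by definition. It is generic because $\delta$ and $n$ are invariant under renaming.

*Tractability.* For fixed $m$, apply Proposition 1 to each of the polynomially many queries with $j\le m$ atoms, with $k=\lfloor K_j\log n\rfloor$. This computes $I_m(\mathcal A)$ in polynomial time and proves item 1.

For item 2, one direction is immediate. Conversely, let $q\in\sigma_{rob}(\mathcal A)$. By compactness, some $I_{m'}(\mathcal A)$ entails $q$. Since this set is consistent, some $q'\in\mathit{rew}(q)$ maps to it. For each robust query $p$ in this union that shares an atom with the image of $q'$, let $p'\subseteq p$ consist of the shared atoms. Then $|p'|\le m$ and
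$$\delta(p')\ge\delta(p)>K_{|p|}\log n\ge K_{|p'|}\log n,$$
so $p'$ is robust. The queries $p'$ have disjoint variables, and their union contains the image of $q'$. Hence $I_m(\mathcal A)$ entails $q$. This can be tested in polynomial time by evaluating $\mathit{rew}(q)$. □

### Section 4: Limits w.r.t. Rewritability and Productivity

#### Proof of Theorem 3

We adapt the parity construction of Cai, Fürer, and Immerman (1992). The query is
$$q(z)=\exists t\,\exists\mathbf u\,\exists\mathbf u'\ \Bigl(\mathit{Has}(z,t)\wedge\bigwedge_{j=1}^3\bigl(L_j(t,u_j)\wedge P(u_j,u_j')\bigr)\Bigr).$$
Suppose that $\varphi$ is a rewriting of $q$ under an admissible $\sigma$. Let $k$ be the number of variables of the sentence
$$\psi=\forall z\,(\exists t\,\mathit{Has}(z,t)\to\varphi(z)).$$

Take a connected cubic graph $G=(V,E)$ in which deleting any $k$ or fewer vertices and edges leaves a component with more than $|V|/2$ vertices. We call it the *large* component. Sufficiently large cubic expanders have this property. Let $e(v,1),e(v,2),e(v,3)$ be the edges at $v$. For $x\in\mathbb F_2^E$, define $\partial x\in\mathbb F_2^V$ by $\partial x(v)=\sum_jx_{e(v,j)}$. The coordinates of $\partial x$ always sum to $0$.

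*The ABoxes.* For $i\in\mathbb F_2$, the constants of $\mathcal A^i$ are:

- the pairs $(e,0)$ and $(e,1)$ for $e\in E$, said to be *located* at $e$;
- the vectors $z\in\mathbb F_2^V$ whose coordinates sum to $i$, which have no location;
- the triples $(z,v,\alpha)$ with $z$ as above, $v\in V$, $\alpha\in\mathbb F_2^3$ and $\alpha_1+\alpha_2+\alpha_3\ne z(v)$, located at $v$.

For each edge $e$, the ABox contains $P((e,0),(e,1))$ and $P((e,1),(e,0))$. For each triple $t=(z,v,\alpha)$, it contains $\mathit{Has}(z,t)$ and $L_j(t,(e(v,j),\alpha_j))$ for $j=1,2,3$.

A repair keeps exactly one $P$-assertion per edge, and all other assertions. So repairs correspond to vectors $x\in\mathbb F_2^E$, where the assertion kept at $e$ starts from $(e,x_e)$. The repair $x$ entails $q(z)$ iff $\partial x\ne z$.

In $\mathcal A^1$, every $q(z)$ is thus an AR consequence, so $\mathcal A^1\models\psi$. In $\mathcal A^0$, each repair $x$ fails to entail $q(\partial x)$. By Fact 1, some $q(z)$ is rejected, so $\mathcal A^0\not\models\psi$.

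*Indistinguishability.* Two structures agree on all $k$-variable sentences of $C^\omega_{\infty\omega}$ if Duplicator wins the bijective $k$-pebble game on them (Hella 1996). In each round, Spoiler lifts a pair of pebbles, Duplicator gives a bijection, and Spoiler places the pair on an element and its image. Duplicator must keep the pebbled pairs a partial isomorphism.

Fix $v_0\in V$, and write $1_v$ for the unit vector at $v$. Say that $F\in\mathbb F_2^E$ has *defect* $v$ if $\partial F=1_{v_0}+1_v$. For such an $F$, define $h_F$ by
$$z\mapsto z+1_{v_0},\qquad(e,b)\mapsto(e,b+F_e),\qquad(z,u,\alpha)\mapsto\bigl(z+1_{v_0},\,u,\,(\alpha_j+F_{e(u,j)})_j\bigr)\quad(u\ne v).$$
For $u\ne v$, the values $z(u)$ and $\sum_j\alpha_j$ change by the same amount. So $h_F$ is a location-preserving isomorphism from $\mathcal A^0$ to $\mathcal A^1$ once the constants located at $v$ are removed from both.

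Duplicator maintains the following invariant: the pebbled pairs agree with some $h_F$ whose defect $v$ lies in the large component of $G$ minus the pebbled locations. Initially $F=0$ and $v=v_0$.

After Spoiler lifts a pair, let $B$ be the set of locations still pebbled. For each location $y\in V\cup E$, choose a vertex $v_y$ in the large component of $G-B-y$. Both $v$ and $v_y$ lie in the large component of $G-B$. Obtain $F_y$ from $F$ by adding the edges of a path from $v$ to $v_y$ in $G-B$. Then $F_y$ has defect $v_y$, and $h_{F_y}$ agrees with $h_F$ on the pebbled constants.

Duplicator plays the bijection that acts as $h_{F_y}$ on the constants located at $y$, for every $y$, and as $z\mapsto z+1_{v_0}$ on vectors. If Spoiler pebbles a constant located at $y$, the invariant holds with $F_y$. If Spoiler pebbles a vector, it holds with $F$. So $\mathcal A^0$ and $\mathcal A^1$ agree on $\psi$, a contradiction. □

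#### Proof of Proposition 2

In $\mathcal A^0$, no repair entails all the queries $q(z)$. Suppose that a consistent set $D$ contains neither $P$-assertion of some edge $e$. Then two repairs containing $D$ differ only at $e$. Their images under $\partial$ differ, so one of them entails $q(z)$. Hence $\delta(q(z))\ge|E|=3|V|/2$ for every $z$, whereas $\log n=|V|+O(\log|V|)$.

For $|E|>k$, the $k$-defeater semantics accepts every $q(z)$. It rejects their conjunction, which has no support. □

#### Proof of Theorem 4

*Item 1.* AR extends the four semantics with modifier $\mathsf R$ or $\mathsf{CR}$, and $\sigma_{rob}$ extends AR. The two semantics with modifier $\mathsf{RC}$ are extended by $\mathcal A\mapsto\sigma_{rob}(\mathit{Cl}(\mathcal A))$. This semantics is generic, closed and consistent by Theorem 2. It is tractable because rewritability makes $\mathit{Cl}(\mathcal A)$ computable in polynomial time.

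*Item 2.* The TBox $\mathcal T_0$ has no positive axioms, so $\mathsf C$ is the identity. The five modifiers containing $\mathsf M$ therefore equal $\mathsf{MR}$, and the other three equal $\mathsf R$. On $\{P(a,b),P(b,a)\}$, every $\exists$-semantics accepts both assertions, so it has no consistent extension. Each remaining semantics extends $\langle\mathsf{MR},\cap\rangle$ or $\langle\mathsf R,\mathit{maj}\rangle$.

Let $\sigma$ be a consistent extension of one of these two. We solve Max-Cut with polynomially many calls to $\sigma$. Let $G=(V,E)$ be a graph, and let $p$ be a partial map from $V$ to $\{0,1\}$. Call $x\in\{0,1\}^V$ *optimal* if it maximizes the cut size $\mathit{cut}(x)$ among the extensions of $p$.

Put $\mathit{out}_v=P(v,v^+)$ and $\mathit{in}_v=P(v^-,v)$, with fresh constants $v^+$ and $v^-$. These two assertions conflict. Both ABoxes below contain $\mathit{out}_v$ unless $p(v)=0$, and $\mathit{in}_v$ unless $p(v)=1$.

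*The ABox for $\langle\mathsf{MR},\cap\rangle$.* Add $P(u,v)$ and $P(v,u)$ for each edge $uv$. If $p(v)=1$, add $|E|$ assertions $P(v,c)$ with fresh constants $c$. If $p(v)=0$, add $|E|$ assertions $P(c,v)$ with fresh constants $c$.

For $x\in\{0,1\}^V$, let $\mathcal A_x$ consist of the assertions that leave no vertex with $x(v)=0$ and enter no vertex with $x(v)=1$. Each $\mathcal A_x$ is consistent, and every consistent subset lies in some $\mathcal A_x$. Up to a term independent of $x$, the size of $\mathcal A_x$ is $\mathit{cut}(x)$ plus $|E|+1$ times the number of vertices where $x$ agrees with $p$. So the largest repairs are the sets $\mathcal A_x$ with $x$ optimal.

*The ABox for $\langle\mathsf R,\mathit{maj}\rangle$.* For each ordered pair $(u,v)$ of adjacent vertices, take $|V|+1$ fresh constants. For each such constant $c$, add $P(u,c)$ unless $p(u)=0$, and add $P(c,v)$ unless $p(v)=1$.

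Every repair contains exactly one of $\mathit{out}_v$ and $\mathit{in}_v$ for each $v$. It thus defines an extension $x$ of $p$, with $x(v)=1$ iff it contains $\mathit{out}_v$. Given $x$, a constant $c$ of the pair $(u,v)$ allows two choices if $x(u)=1$ and $x(v)=0$, and one choice otherwise. So exactly $2^{(|V|+1)\mathit{cut}(x)}$ repairs define $x$. Since there are at most $2^{|V|}$ extensions, more than half of all repairs define an optimal one.

*The reduction.* Let $v$ be a vertex outside the domain of $p$. In both constructions, if all optimal $x$ have $x(v)=1$, then $\sigma$ accepts $\mathit{out}_v$. If all have $x(v)=0$, then $\sigma$ accepts $\mathit{in}_v$, and by consistency it rejects $\mathit{out}_v$.

So setting $p(v)=1$ if $\mathit{out}_v$ is accepted, and $p(v)=0$ otherwise, preserves the optimum. Starting from the empty map, $|V|$ calls produce a maximum cut. In each call, the constants can be named so that $\mathit{out}_v$ is the same fixed query. Hence if $\sigma$ is tractable, P = NP. □
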